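# Log-Det Iteratively Reweighted Least Squares Need Not Converge, However Slowly the Smoothing Is Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRLS-0 algorithm for affine rank minimization descends on log-det functions while a smoothing parameter $\gamma$ is lowered to zero. It is known to fail if this happens too quickly. We ask whether a sufficiently slow decrease always makes the iterates converge, and show that it does not. On one five-dimensional affine set, for every schedule, iterates started near a global minimizer either stay away from all limits of stationary points or travel around a circle of minimizers forever. We then characterize the schedules that at least approach stationary points on every affine set: they are those of which no power is summable. Logarithmic decrease thus suffices, whereas each polynomial one can miss the minimal rank even if there is only one stationary point. Finally, for generic measurements, harmonic decrease yields convergence of the whole sequence from every starting value, and this exponent is sharp.

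**Keywords:** affine rank minimization, iteratively reweighted least squares, log-det function, smoothing schedule, geometric phase

## 1. Introduction

Let $\mathcal L:\mathbb R^{n\times m}\to\mathbb R^\ell$, $n\le m$, $\ell<nm$, be linear and surjective. Affine rank minimization asks for a matrix of least rank in $\mathcal A:=\mathcal L^{-1}(y)$. The log-det approach replaces the rank by

$$f_\gamma(X):=\log\det(XX^T+\gamma I),\qquad\gamma>0.\tag{1}$$

We call a weakly decreasing, positive sequence $\gamma_i\to0$ a *schedule*. Given a schedule and $X_0\in\mathcal A$, the (one-sided) IRLS-0 algorithm computes

$$X_{i+1}:=\operatorname*{argmin}_{X\in\mathcal A}\|W_i^{1/2}X\|_F,\qquad W_i:=(X_iX_i^T+\gamma_iI)^{-1}.\tag{2}$$

### 1.1 The Limit of Slow Decrease

Let $\mathcal S_\gamma^*$ be the set of stationary points of $f_\gamma|_{\mathcal A}$, and let $\mathcal S^*_{0+}$ be the set of their accumulation points for $\gamma\searrow0$. The latter contains the set $\mathcal X^*$ of limits of global minimizers, whose elements have minimal rank (Krämer, 2025, Theorem 1). There are two things one may ask of a run:

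- **(A)** *Approach:* $\liminf_{i\to\infty}\operatorname{dist}(X_i,\mathcal S^*_{\gamma_i})=0$.
- **(C)** *Convergence:* $X_i$ converges to a point of $\mathcal S^*_{0+}$.

Krämer (2025, Example 15) shows that fast schedules can violate both. His Proposition 9 shows that (A) can always be achieved by waiting long enough at each value of $\gamma$. That rule consults the distance to the unknown set $\mathcal S^*_\gamma$, and he leaves a constructive replacement open. Our question is whether waiting also achieves (C), and how much waiting either property takes.

### 1.2 Results

1. **No schedule guarantees (C)** (Theorem 1). A single affine set defeats all schedules, including adaptively chosen ones.
2. **A schedule guarantees (A) if and only if $\sum_i\gamma_i^s=\infty$ for all $s>0$** (Theorem 5). For $\gamma_i=\gamma_0/\log(e+i)$, the distance tends to zero along the whole sequence.
3. **For generic $\mathcal L$, the schedule $\gamma_i=\gamma_0/(i+1)$ guarantees (C)** (Theorem 8). This needs no restricted isometry property, no good starting value and no boundedness assumption.

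### 1.3 Related Work

#### 1.3.1 Convergence of IRLS

Mohan and Fazel (2012) show that accumulation points of IRLS-0 are stationary if $\gamma_i$ has a positive limit. For vanishing smoothing, Kümmerle and Verdun (2021) prove local quadratic convergence of a both-sided variant near a low-rank ground truth. For the convex nuclear norm, null space properties give global convergence (Fornasier et al., 2011), even at a linear rate (Kümmerle et al., 2026). The $\ell_1$ counterexamples of Straszak and Vishnoi (2016) and Aravkin et al. (2019) concern unsmoothed IRLS or a particular smoothing rule. We know of no earlier example that covers all schedules, and of no earlier global convergence theorem for (2) under generic measurements.

#### 1.3.2 Łojasiewicz Theory

For fixed $\gamma>0$, the iteration converges by the results of Absil et al. (2005), whose own spiraling example needs a non-analytic function. Convergence under vanishing smoothing is known for reweighted $\ell_1$ methods (Wang et al., 2020) and for variable smoothing with polynomial schedules (Xu et al., 2026). Bounded trajectories of semialgebraic sweeping processes converge as well (Daniilidis and Drusvyatskiy, 2017). Theorem 1 shows that IRLS-0 does not follow this pattern, although $\exp\circ f_\gamma$ is a polynomial in $(X,\gamma)$. The cause is the degeneration of the weights.

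#### 1.3.3 Geometric Phases and Annealing

The drift behind Theorem 1 is a geometric phase, an effect familiar from dissipative systems with symmetry (Shapere and Wilczek, 1989; Landsberg, 1992). Our contribution is that the IRLS weights can make this phase infinite along a monotone parameter path. Series criteria for schedules are classical in simulated annealing (Hajek, 1988), as are slow parametrizations in convex optimization (Attouch and Cominetti, 1996).

### 1.4 Notation and Organization

We write $K:=\ker\mathcal L$, $\Pi$ for the orthogonal projection onto $K$, and $\|\cdot\|$ for the Frobenius norm. For given $(X,\gamma)$, let

$$W:=(XX^T+\gamma I)^{-1},\qquad G:=WX=\tfrac12\nabla f_\gamma(X),\qquad\langle A,B\rangle_W:=\langle A,WB\rangle .$$

The step $\Delta:=X^+-X$ of (2) and its *decrement* $d:=\|\Delta\|_W^2$ satisfy

$$\langle\Delta,H\rangle_W=-\langle G,H\rangle\quad(H\in K),\qquad d=\max_{0\ne H\in K}\frac{\langle G,H\rangle^2}{\|H\|_W^2}\ge\gamma\|\Pi G\|^2.\tag{3}$$

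Concavity of $\log\det$ gives the standard estimate

$$f_\gamma(X^+)\le f_\gamma(X)+\|X^+\|_W^2-\|X\|_W^2=f_\gamma(X)-d.\tag{4}$$

An index $i$ means evaluation at $(X_i,\gamma_i)$. By *rescaling* we refer to the fact that a run on $\tau\mathcal A$ with schedule $\gamma_i$ is $\tau$ times a run on $\mathcal A$ with schedule $\gamma_i/\tau^2$.

Sections 2 to 4 treat the three results in turn. The lemmas are proved in Appendix A.

## 2. Non-Convergence under Every Schedule

### 2.1 Main Theorem

**Theorem 1.** *There is a five-dimensional affine set $\mathcal A\subset\mathbb R^{20\times30}$ for which $\mathcal X^*$ is a circle and the following holds. For each $\gamma_0\in(0,1]$, there is a neighborhood $U\subset\mathcal A$ of the global minimizers of $f_{\gamma_0}$ such that, for every $X_0\in U$ and every schedule beginning with $\gamma_0$, the iterates are bounded and:*

*(i) if $\sum_i\gamma_i=\infty$, their set of accumulation points is the entire circle $\mathcal X^*$;*

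*(ii) if $\sum_i\gamma_i<\infty$, none of their accumulation points lies in $\mathcal S^*_{0+}$.*

The rule of Krämer (2025, Proposition 9) achieves (A), so it falls under case (i).

In the construction, $f_\gamma$ is invariant under a rotation. By (3), each step is therefore $W$-orthogonal to the direction of that rotation. This forces a small complex quantity $\omega$ to approach zero along a logarithmic spiral. The objective ties the phase of $\omega$ to that of an entry $z$ with $|z|\approx1$, which thus never stops turning.

### 2.2 Construction of the Affine Set

We compute with complex matrices and write $\iota$ for the imaginary unit. Replacing each entry by its real $2\times2$ representation doubles both $f_\gamma$ and $\|\cdot\|_W^2$ and leaves the iteration unchanged.

**Example 2.** For $\mu=(a+\iota b)^2$ with $a,b\in\mathbb R$, let

$$M_\mu(\zeta):=\begin{pmatrix}a&\zeta&b&0\\\bar\zeta&a&0&b\end{pmatrix},\qquad\text{so that}\quad\det(M_\mu M_\mu^*)=\big||\zeta|^2-\mu\big|^2 .$$

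Let $\varepsilon,\beta>0$ be small, and choose $\nu\in\mathbb C$ with $|\nu|=\varepsilon$ and $\operatorname{Re}\nu=\frac92\varepsilon^2$. The set $\mathcal A$ consists of the block diagonal $10\times15$ matrices with blocks

$$\begin{pmatrix}1&z\\0&1\\\rho&w\end{pmatrix},\quad\begin{pmatrix}1&0&(1+2\iota)\rho\\z&1&w\end{pmatrix},\quad M_{1+\iota\varepsilon}(z),\quad M_\nu(\rho),\quad\beta\begin{pmatrix}1&\rho\end{pmatrix},$$

where $\rho\in\mathbb R$ and $w,z\in\mathbb C$. We set $\omega:=w-\rho z$.

All blocks have full rank, and only the first has more rows than columns. Hence $F_\gamma:=f_\gamma-\log\gamma$ is analytic up to and including $\gamma=0$, and increasing in $\gamma$. It is invariant under $(w,z)\mapsto e^{\iota\varphi}(w,z)$. The reflection $(\rho,w)\mapsto(-\rho,-w)$ amounts to sign changes of rows and columns, so it preserves $F_\gamma$ and commutes with the iteration.

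**Lemma 3.** *For small $\varepsilon$ and $\beta$, the minimizers of $F_0$ form the circle $\mathcal O:=\{\rho=w=0,\ |z|=1\}$, the sublevel sets of $F_0$ shrink to $\mathcal O$, and $\mathcal X^*=\mathcal O$. Near $\mathcal O$ and for small $\gamma\ge0$,*

$$\Phi^2:=F_\gamma-\min F_\gamma=p(\rho^2,\gamma)^2+|q|^2\tag{5}$$

*for smooth functions $p$ and $q=q(X,\gamma)\in\mathbb R^3$ with the following properties.*

*(i) The function $q$ does not depend on $\beta$, the values $(\rho,q,\arg z)$ are local coordinates, and $|\omega-\iota\rho z|+\big||z|^2-1\big|\le C(|q|+\rho^2+\gamma)$.*

*(ii) We have $p(0,0)=0$ and $\nabla p(0,0)=(\alpha,-\kappa)$, where $\alpha>0$ does not depend on $\beta$, and $\kappa\to\infty$ for $\beta\to0$.*

We now fix $\varepsilon$. For the rest of this section and in the proof of Lemma 4, **all constants are independent of $\beta$**. The estimates hold once $\beta$ is small and both $\gamma$ and the distance to $\mathcal O$ are below a bound that may depend on $\beta$.

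### 2.3 The Weights and a Trapping Region

The left kernel of the first block is spanned by $(-\rho,-\omega,1)$. On it, $W$ acts as $1/\gamma$. For directions $H=(\dot\rho,\dot w,\dot z)$ and $H'$, with Euclidean norms $|H|$ and $|H'|$, we thus have

$$\langle H,H'\rangle_W=\frac{\dot\rho\dot\rho'+\operatorname{Re}\big[\overline{(\dot w-\rho\dot z)}(\dot w'-\rho\dot z')\big]}{\gamma(1+\rho^2+|\omega|^2)}+O(|H||H'|).\tag{6}$$

The remainder is a positive semidefinite form, to which the fifth block contributes at most $\dot\rho^2$. The first block alone gives $\|H\|_W\ge c|H|$.

For a step between points near $\mathcal O$, we have $\Delta w-\rho\Delta z=\Delta\omega+z^+\Delta\rho$. So (3), (5) and (6) yield

$$|\Delta|\le C\sqrt d,\qquad|\Delta\rho|+|\Delta\omega|\le C\sqrt{\gamma d},\qquad d\ge c\gamma\,(|q|^2+\rho^2p^2).\tag{7}$$

**Lemma 4.** *Let $\gamma_0$ be small, $\rho_0\ge0$ and $\Phi_0\le\kappa\gamma_0/8$. Then for every schedule, the iterates stay in a neighborhood of $\mathcal O$ that shrinks with $\gamma_0$, and $\rho_i>0$. The sequence $\Psi_i:=\Phi_i+2\kappa\gamma_i$ is weakly decreasing, and*

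$$c\rho_i^2\le\Psi_i\le C\rho_i^2,\qquad c\gamma_i\rho_i^2\Phi_i^2\le d_i\le\min\{\Phi_i^2,\ 2\Phi_i(\Psi_i-\Psi_{i+1})\}.\tag{8}$$

### 2.4 The Infinite Phase

**Proof of Theorem 1** By rescaling, it suffices to treat small $\gamma_0$. Take $U:=\{\Phi(\cdot,\gamma_0)<\kappa\gamma_0/8\}$. By reflection we may assume $\rho_0\ge0$, so Lemma 4 applies. Lemma 3 (i), (7) and (8) give

$$\omega_i=\iota\rho_iz_i+O(\rho_i^2),\quad|z_i|=1+O(\rho_i^2),\quad z_{i+1}=z_i+O(\rho_i^2),\quad\gamma_i\le C\rho_i^2/\kappa.\tag{9}$$

Let $\lambda_i:=\sqrt{\gamma_id_i}/\rho_i$. Then $\lambda_i=O(\rho_i)$, and the relative changes of $\rho$ and $\omega$ in step $i$ are $O(\lambda_i)$. If $d_i>0$, then (8) gives

$$\lambda_i\le\frac{Cd_i}{\rho_i^2\Phi_i}\le C\,\frac{\Psi_i-\Psi_{i+1}}{\Psi_i}.$$

Consequently

$$\sum_{i<N}\lambda_i\le C\log(\Psi_0/\Psi_N)\le C\log(\rho_0/\rho_N)+C'.\tag{10}$$

*Case (i).* Suppose $\Psi_i$ had a positive limit. Then $\Phi_i$ and $\rho_i$ would eventually be bounded below, and so would $d_i/\gamma_i$. This is impossible because $\sum d_i\le2\Psi_0^2$. Hence $\rho_i\to0$, and by (9) all accumulation points lie on $\mathcal O$.

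The derivative of $F_\gamma$ in the direction $H=(0,\iota w,\iota z)$ vanishes, so $\langle H,\Delta\rangle_W=0$ by (3). For this direction, $\dot w-\rho\dot z=\iota\omega$. Dropping the index, (6) becomes

$$\operatorname{Im}\big[\bar\omega\,(\Delta\omega+z^+\Delta\rho)\big]=O(\gamma\sqrt d).$$

We divide by $|\omega|^2$. By (9), we have $\rho z^+/\omega=-\iota+O(\rho)$ and $\gamma\sqrt d/\rho^2=O(\kappa^{-1/2}\lambda)$. Therefore

$$\operatorname{Im}\frac{\Delta\omega}{\omega}=\frac{\Delta\rho}{\rho}+O\big((\kappa^{-1/2}+\rho)\lambda\big).$$

Passing to logarithms costs $O(\lambda^2)=O(\rho\lambda)$. For the argument $\theta_i$ of $\omega_i$, continued along the sequence, we obtain

$$\theta_{i+1}-\theta_i=\log(\rho_{i+1}/\rho_i)+O\big((\kappa^{-1/2}+\rho_i)\lambda_i\big).$$

Choose first $\beta$ and then the bound on $\gamma_0$ so small that, by (10), the errors up to step $N$ sum to at most $\frac12\log(\rho_0/\rho_N)+O(1)$. Then

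$$\theta_N\le\theta_0-\tfrac12\log(\rho_0/\rho_N)+O(1)\longrightarrow-\infty,$$

while $\theta_{i+1}-\theta_i\to0$. By (9), $z_i=-\iota e^{\iota\theta_i}+o(1)$. So every point of $\mathcal O$ is an accumulation point.

*Case (ii).* By (8), $\lambda_i\le\gamma_i+d_i/\rho_i^2\le\gamma_i+C(\Psi_i-\Psi_{i+1})$, which is summable. Thus $\log\rho_i$ converges, and $\rho_i$ has a positive limit. By (5), the stationary points in a fixed neighborhood of $\mathcal O$ satisfy $\rho\,p(\rho^2,\gamma)=0$. Their limits therefore have $\rho=0$. ∎

## 3. Schedules That Approach Stationary Points

The weaker property (A) can be guaranteed without any knowledge of the problem.

**Theorem 5.** *A schedule satisfies (A) for all affine sets and all starting values if and only if*

$$\sum_i\gamma_i^s=\infty\quad\text{for every }s>0.\tag{11}$$

*Moreover:*

*(i) For $\gamma_i=\gamma_0/\log(e+i)$, every run satisfies $\operatorname{dist}(X_i,\mathcal S^*_{\gamma_i})<\gamma_i$ for all large $i$.*

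*(ii) If (11) fails, there is an affine line on which $f_\gamma$ has exactly one stationary point for each $0<\gamma\le\gamma_0$. These points converge to the unique rank minimizer. Yet from an interval of starting values, the iterates converge to a matrix of larger rank.*

Sufficiency rests on a polynomial lower bound for the decrement.

**Lemma 6.** *Let $(Z_\gamma)_{\gamma>0}$ be a semialgebraic family of compact subsets of $\mathcal A$ with $Z_\gamma\cap\mathcal S^*_\gamma=\emptyset$. Then there is $s>0$ such that $d\ge\gamma^s$ on $Z_\gamma$ for all small $\gamma$.*

Necessity rests on a bottleneck that closes to arbitrarily high order.

**Lemma 7.** *For each $k\in\mathbb N$, there is an affine line $\{X(x)\mid x\in\mathbb R\}$ whose only rank-deficient element is $X(-1)$ and which has the following properties for all small $\gamma>0$. The function $f_\gamma$ has exactly one stationary point, and this point tends to $X(-1)$. For $x$ in a fixed neighborhood of $0$, the IRLS-0 step satisfies*

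$$c(x^2+\gamma^k)\le x-x^+\le C(x^2+\gamma^k).\tag{12}$$

**Proof of Theorem 5** *Sufficiency.* Assume (11). We first claim that

$$\text{there is no }b>0\text{ such that }d_i\ge\gamma_i^b\text{ for all large }i.\tag{13}$$

Indeed, (4) and $f_\gamma\ge n\log\gamma$ give $\sum_{i\le N}d_i\le f_{\gamma_0}(X_0)+n\log(1/\gamma_N)$. If such a $b$ existed, the indices with $2^{-j-1}<\gamma_i\le2^{-j}$ would contribute $O(j2^{-j})$ to $\sum\gamma_i^{b+1}$. That series would then converge.

Since $\gamma_i^{n-1}\|X_i\|^2\le\exp f_{\gamma_0}(X_0)$, we have $\|X_i\|\le\gamma_i^{-n}$ for large $i$. Apply Lemma 6 to the sets $\{\|X\|\le\gamma^{-n},\ \operatorname{dist}(X,\mathcal S^*_\gamma)\ge\gamma\}$. It yields $s$ such that, for large $i$,

$$\operatorname{dist}(X_i,\mathcal S^*_{\gamma_i})\ge\gamma_i\quad\Longrightarrow\quad d_i\ge\gamma_i^s.\tag{14}$$

Together with (13), this proves (A).

*Part (i).* The polynomial $\exp\circ f_\gamma|_{\mathcal A}$ has finitely many critical values. For small $\gamma$, they are semialgebraic functions $e^{c_1(\gamma)}<\dots<e^{c_J(\gamma)}$. Their Puiseux expansions give $|c_j'|\le C/\gamma$ and $c_{j+1}-c_j\ge\gamma^{a-1}$ for some integer $a\ge s+1$. For the logarithmic schedule, the values $u_{j,i}:=f_{\gamma_i}(X_i)-c_j(\gamma_i)$ thus satisfy

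$$u_{j,i+1}\le u_{j,i}-d_i+O(1/i).\tag{15}$$

Also $\gamma_i^a-\gamma_{i+1}^a=O(1/i)$, and $1/i$ is eventually smaller than any power of $\gamma_i$.

Apply Lemma 6 to the sets $\{\|X\|\le\gamma^{-n},\ \min_j|e^{f_\gamma(X)-c_j(\gamma)}-1|\ge\gamma^a/2\}$. It yields $b$ such that $d_i\ge\gamma_i^b$ whenever $i$ is large and $\min_j|u_{j,i}|\ge\gamma_i^a$.

For large $i$, each of the $2J$ inequalities $u_{j,i}\le\pm2\gamma_i^a$ persists once it holds. If it holds with a margin of $\gamma_i^a$, this follows from (15). Otherwise $\gamma_i^a\le|u_{j,i}|\le3\gamma_i^a$. The gaps between the critical values then give $d_i\ge\gamma_i^b$, and (15) applies again.

So each of these inequalities is eventually always true or always false. By (13), we cannot have $\min_j|u_{j,i}|\ge2\gamma_i^a$ for all large $i$. Hence one index $j$ satisfies $|u_{j,i}|\le2\gamma_i^a$ for all large $i$. Then (15) gives $d_i\le4\gamma_i^a+O(1/i)<\gamma_i^s$, and (14) proves the claim.

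*Part (ii) and necessity.* Let $\sum\gamma_i^s<\infty$. By monotonicity, $\gamma_i^k=O((i+1)^{-2})$ for an integer $k\ge2s$. Take the line of Lemma 7. Enlarge $C$ so that (12) holds on $[0,2a]$ for $a:=1/(4C)$. After rescaling, the lemma applies to all $\gamma\le\gamma_0$, and $\gamma_i^k\le a^2/(i+1)^2$.

The function $x-Cx^2$ increases on $[0,2a]$. So $a/(i+1)\le x_i\le2a$ implies

$$x_i\ge x_{i+1}\ge\frac a{i+1}-\frac{2Ca^2}{(i+1)^2}\ge\frac a{i+2}.$$

For $x_0\in[a,2a]$, the sequence is thus positive and decreasing. By (12), its limit is $0$. The stationary points tend to $x=-1$, so (A) fails. ∎

## 4. Convergence for Generic Measurements

For Gaussian measurements, neither of the two obstructions occurs.

**Theorem 8.** *Fix $0\ne X^\circ\in\mathbb R^{n\times m}$ and $1\le\ell\le nm-2$. For almost every $\mathcal L$ and $y=\mathcal L(X^\circ)$, the set $\mathcal S^*_{0+}$ is finite, and (C) holds for every starting value and every schedule with*

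$$\sup_i\big(\gamma_{i+1}^{-1}-\gamma_i^{-1}\big)<\infty.\tag{16}$$

### 4.1 Limits of Stationary Points

Let $V_k$ be the manifold of matrices of rank exactly $k$. At $X\in V_k$, it has the normal space $N_X=\{\Lambda\mid X\Lambda^T=0,\ X^T\Lambda=0\}$ and the tangent space $T_X=N_X^\perp$. The latter contains

$$R_X:=\{Z\mid\operatorname{range}Z\subset\operatorname{range}X\}.$$

On $V_k$, the function $g:=\sum_{j\le k}\log\sigma_j$ has as its gradient the transposed pseudoinverse $X^{\dagger T}$. We call $X\in\mathcal A$ *critical* if some $\Lambda\in K^\perp$ lies in $X^{\dagger T}+N_X$. The set of critical points is denoted by $\mathcal C$.

**Lemma 9.** *In the setting of Theorem 8, almost every $\mathcal L$ has the following properties.*

*(i) $K^\perp\cap N_X=\{0\}$ for all $X\in\mathcal A\setminus\{X^\circ\}$. In particular, $0\notin\mathcal A$.*

*(ii) If $Y\in\{0,X^\circ\}$, $0\ne H\in K$, and $\tilde H$ is the projection of $H$ onto $N_Y$, then $K^\perp\cap N_Y\cap N_{\tilde H}=\{0\}$.*

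*(iii) Let $X\in\mathcal C\cap V_k$, and let $E=T_X$ or $E=R_X$. Then either $K\cap E=\{0\}$, or $K+E=\mathbb R^{n\times m}$ and $X$ is a nondegenerate critical point of $g$ on $\mathcal A\cap V_k$ or on $\mathcal A\cap R_X$, respectively.*

*(iv) If $\ell<\dim T_{X^\circ}$, then $X^\circ\notin\mathcal C$.*

**Lemma 10.** *For such $\mathcal L$, the following holds.*

*(i) $\|G\|\le C(1+\|\Pi G\|)$ for all $X\in\mathcal A$ and $\gamma>0$. In particular, $\gamma\|G\|^2\le C(\gamma+d)$.*

*(ii) If any sequence $(X_j,\gamma_j)$ with $X_j\in\mathcal A$ satisfies $\gamma_j\to0$ and $d_j/\gamma_j\to0$, then $\operatorname{dist}(X_j,\mathcal C)\to0$.*

*(iii) The set $\mathcal C$ is finite and equals $\mathcal S^*_{0+}$.*

### 4.2 Convergence of the Iterates

**Proof of Theorem 8** By (16), we have $\sum\gamma_i=\infty$ and $\delta_i:=\log(\gamma_{i-1}/\gamma_i)=O(\gamma_i)$.

*Step 1: the decrements are summable.* With $\sigma_{n+1}:=0$, let $k$ be minimal such that $\varsigma_i:=\sigma_{k+1}(X_i)\to0$. Then $k\ge1$, as $0\notin\mathcal A$. Set

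$$\psi_i:=f_{\gamma_{i-1}}(X_i)-(n-k)\log\gamma_{i-1}=\sum_{j\le k}\log(\sigma_j(X_i)^2+\gamma_{i-1})+\sum_{j>k}\log\Big(1+\frac{\sigma_j(X_i)^2}{\gamma_{i-1}}\Big).$$

Lowering $\gamma_{i-1}$ to $\gamma_i$ and then applying (4) gives

$$\psi_{i+1}\le\psi_i-d_i+n\delta_i\tau_i,\qquad\tau_i:=\frac{\varsigma_i^2}{\varsigma_i^2+\gamma_i}.$$

Note that $\varsigma_i\le(\varsigma_i^2+\gamma_i)\|G_i\|$. We use Lemma 10 (i) in two cases.

- If $d_i\ge\gamma_i$, then $\delta_i\tau_i\le C(\varsigma_i^2+\gamma_i)\gamma_i\|G_i\|^2=o(d_i)$.
- If $d_i<\gamma_i$, then $G_i$ is bounded. Hence $\varsigma_i=O(\gamma_i)$ and $\delta_i\tau_i\le C\delta_i\gamma_i\le C(\gamma_{i-1}-\gamma_i)$.

For large $i$, it follows that

$$\psi_{i+1}\le\psi_i-d_i/2+C(\gamma_{i-1}-\gamma_i).$$

Since $\psi_i\ge2k\log\sigma_k(X_i)$ and $k$ is minimal, $\psi_i$ does not tend to $-\infty$. So $\psi_i$ converges and $\sum d_i<\infty$.

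*Step 2: a critical accumulation point.* As $\sum\gamma_i=\infty$, a subsequence has $d_i/\gamma_i\to0$. By Lemma 10, we may assume that it converges to some $\bar X\in\mathcal C$. Along it, $\varsigma_i=O(\gamma_i)$. The rank of $\bar X$ is at most $k$, and it equals $k$ because otherwise $\psi_i\to-\infty$.

*Step 3: the column space hardly moves.* Let $P_i$ project onto the leading $k$ left singular vectors of $X_i$. For iterates near $\bar X$, the steps are $O(\sqrt{d_i})$ and thus tend to zero. Boundedness of $\psi_i$ gives $\varsigma_i^2\le C\gamma_i$ there, and hence $\varsigma_i\le C\gamma_i\|G_i\|\le C(\gamma_i+d_i)$. As $\sigma_k$ is bounded below near $\bar X$,

$$\|P_{i+1}-P_i\|\le C\|(I-P_i)X_{i+1}\|\le C\Big(\varsigma_i+\sqrt{(\varsigma_i^2+\gamma_i)d_i}\Big)\le C(\gamma_i+d_i).$$

Let $\epsilon>0$ be small and $0<\eta<\epsilon$. The shell $\eta\le\|X-\bar X\|\le\epsilon$ contains no point of $\mathcal C$. By Lemma 10 (ii), late iterates in it satisfy $\gamma_i\le C_\eta d_i$. So $\|P_{i+1}-P_i\|$ is summable over the iterates in the shell.

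*Step 4: conclusion.* Suppose $X_i\not\to\bar X$. For small $\epsilon$, the iterates then cross each such shell outwards infinitely often. By Step 3, they have an accumulation point at distance $\epsilon$ from $\bar X$ whose column space is within $C\eta$ of that of $\bar X$. Letting $\eta\to0$, we find an accumulation point $Y\in\mathcal A\cap R_{\bar X}$ with $\|Y-\bar X\|=\epsilon$.

In particular $K\cap R_{\bar X}\ne\{0\}$, so this intersection is transversal by Lemma 9 (iii). Along a subsequence with $X_i\to Y$, each $H\in K\cap R_{\bar X}$ is therefore a limit of matrices $H_i\in K$ with $P_iH_i=H_i$. Their weighted norms are bounded, so (3) gives

$$\langle Y^{\dagger T},H\rangle=\lim\langle P_iG_i,H_i\rangle=\lim\langle G_i,H_i\rangle=0 .$$

Thus $Y$ is a critical point of $g$ on $\mathcal A\cap R_{\bar X}$. For small $\epsilon$, this contradicts the nondegeneracy of $\bar X$. ∎

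### 4.3 Sharpness of the Exponent

**Proposition 11.** *Let $X^\circ$ have rank $r$ with $0<r<n$, and let $\ell=rm$. For almost every $\mathcal L$, the run started at $X^\circ$ violates (C) whenever $\sum\gamma_i$ is small enough. Hence Theorem 8 does not extend to $\gamma_i=\gamma_0(i+1)^{-a}$ for any $a>1$.*

**Proof** Since $\ell<\dim T_{X^\circ}$, the matrix $X^\circ$ lies outside the finite set $\mathcal C$. Generically, $K\oplus R_{X^\circ}=\mathbb R^{n\times m}$. Let $P_i$ be as above with $k=r$. For $X_i$ near $X^\circ$, we then have $\|\Lambda\|\le C\|P_i\Lambda\|$ on $K^\perp$ and $\|H\|\le C\|(I-P_i)H\|$ on $K$.

The matrix $\Lambda=W_iX_{i+1}$ lies in $K^\perp$. It is bounded, because $\sigma_r(X_i)\|P_i\Lambda\|\le\|X_{i+1}\|_{W_i}\le\sqrt n$. With $b_i:=\sigma_{r+1}(X_i)^2+\gamma_i$, we obtain $\|(I-P_i)X_{i+1}\|\le Cb_i$. Therefore

$$\|X_{i+1}-X^\circ\|\le C(b_i+\|P_i-P_0\|),\qquad\|P_{i+1}-P_i\|\le Cb_i,\qquad b_{i+1}\le Cb_i^2+\gamma_{i+1}.$$

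If $\sum\gamma_i$ is small, induction gives $\sum b_i\le2\sum\gamma_i$ and $\|X_i-X^\circ\|\le C\sum_j\gamma_j$ for all $i$. ∎

## 5. Conclusions and Outlook

Lowering $\gamma$ slowly does not in general make IRLS-0 converge, even if the iterates follow global minimizers. What it can guarantee is the approach of stationary points, and on arbitrary affine sets no polynomial schedule is slow enough for that. For generic measurements, harmonic decrease already gives convergence, though the limit need not have minimal rank.

Our counterexamples use structured operators and open sets of starting values, rather than the least-norm start. The rank is constant on the set of Theorem 1, so that theorem concerns convergence only, while Theorem 5 (ii) also concerns the rank. We leave open whether an infinite phase can occur for matrix completion or for both-sided weights.

## Appendix A. Proofs of the Lemmas

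We use the Morse lemma with parameters. If a smooth function $h(x,a)$ has a nondegenerate minimum in $x$ at $(0,0)$, then locally $h=\min_xh(\cdot,a)+|q(x,a)|^2$, where $q$ is smooth and $q(\cdot,a)$ is a local diffeomorphism. For the dimension and growth of semialgebraic sets and functions, see Bochnak et al. (1998, Chapter 2).

**Proof of Lemma 3** Let $t:=\rho^2$, $u:=|z|^2-1$ and $v:=\omega-\iota\rho z$. The Gram determinants of the five blocks give $F_0=\text{const}+\Gamma$, where $\Gamma:=\sum_j\log(1+x_j)$ and

$$x_1=t+|v+\iota\rho z|^2,\quad x_2=5t+|v-\iota\rho z|^2,\quad x_3=\frac{u^2}{\varepsilon^2},\quad x_4=\frac{t^2}{\varepsilon^2}-9t,\quad x_5=t.$$

Their sum is

$$\sum_jx_j=2|v|^2+2tu+(u^2+t^2)/\varepsilon^2 .$$

We have $x_4\ge-81\varepsilon^2/4$, and the other $x_j$ are nonnegative. On $\{\Gamma\le\varepsilon^2\}$, all $x_j$ are therefore $O(\varepsilon^2)$, and so are $t$, $u$ and $|v|^2$. On this set, $\sum x_j^2\le C(t^2+u^2+\varepsilon^2|v|^2)$ with an absolute constant. For small $\varepsilon$, the bound $\log(1+x)\ge x-x^2$ yields

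$$\Gamma\ge|v|^2+u^2+t^2\quad\text{on }\{\Gamma\le\varepsilon^2\}.\tag{17}$$

As $\Gamma=0$ on $\mathcal O$, this proves the claims about $F_0$. Since $F_\gamma\searrow F_0$, the minimizers of $F_\gamma$ approach $\mathcal O$. Rotation invariance gives $\mathcal X^*=\mathcal O$.

Near $\mathcal O$, the function $F_\gamma$ is analytic in $\rho$, $\gamma$ and the invariants $\xi:=(v\bar z,u)\in\mathbb R^3$. The fifth block does not involve $\xi$. By (17), the Morse lemma in $\xi$ applies to the contribution of the first four blocks and writes it as $h+|q|^2$. The minimal value $h$ is analytic and even in $\rho$, hence analytic in $(t,\gamma)$. Neither $h$ nor $q$ depends on $\beta$.

For $\gamma=0$ and $\xi=0$, we have $\Gamma\le t^2/\varepsilon^2$. By (17), the minimizing $\xi$ is thus $O(t)$ for $\gamma=0$, and $O(t+\gamma)$ in general. This proves (i).

Up to a constant, $F_\gamma=\tilde h+|q|^2$ with $\tilde h:=h+\log(1+t+\gamma/\beta^2)$. The same bounds give

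$$t^2\le\tilde h(t,0)-\tilde h(0,0)\le t^2/\varepsilon^2\qquad\text{for small }t\ge0 .$$

At the origin, therefore, $\tilde h_t=0$ and $\tilde h_{tt}=:2\alpha^2>0$, independently of $\beta$. The Morse lemma in $t$ gives $\tilde h=c(\gamma)+p^2$ with $p(0,0)=0$ and $p_t(0,0)=\alpha$. Comparing mixed derivatives shows that

$$\kappa:=-p_\gamma(0,0)=\frac{\beta^{-2}-h_{t\gamma}(0,0)}{2\alpha}.$$

For small $\beta$ and $\gamma>0$, the zero of $p(\cdot,\gamma)$ is positive and hence attained by a real $\rho$. So $\min F_\gamma$ is attained at $p=0$, $q=0$. This proves (5) and (ii). ∎

**Proof of Lemma 4** By (4), $F_0(X_i)\le F_{\gamma_0}(X_0)$, so all iterates stay near $\mathcal O$. We show that the condition

$$\Theta:=\min\{2\Phi,\ \Phi-2p\}\le\kappa\gamma/4,\qquad\rho\ge0,\tag{18}$$

is preserved. It implies $p\ge-\kappa\gamma/8$ and $\Phi\le2|p|+\kappa\gamma/4$. Locally we have $|p-\alpha\rho^2+\kappa\gamma|\le(\alpha\rho^2+\kappa\gamma)/10$. So (18) gives $\kappa\gamma\le2\alpha\rho^2$, in particular $\rho>0$, as well as

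$$c\rho^2\le\Phi+2\kappa\gamma\le C\rho^2 .$$

*A step at fixed $\gamma$.* By (4), $d\le\Phi^2-(\Phi^+)^2\le2\Phi(\Phi-\Phi^+)$. By (7), $|\Delta\rho|\le C\sqrt\gamma\,\Phi\le\rho/2$, and hence $|\Delta p|\le C\rho\sqrt{\gamma d}$.

If $2\Phi\le\kappa\gamma/4$, then (18) persists because $\Phi^+\le\Phi$. Otherwise $\Phi-2p\le\kappa\gamma/4<2\Phi$, so $p>-\Phi/2$. Two cases remain.

- If $p\ge3\Phi/4$, then $|\Delta p|\le\Phi/4$ gives $\Phi^+-2p^+\le0$.
- If $|p|\le3\Phi/4$, then $|q|\ge\Phi/2$, and (7) gives $d\ge c\gamma\Phi^2$. Hence $2|\Delta p|\le C\rho\,d/\Phi\le\Phi-\Phi^+$. So $\Phi-2p$ does not increase.

*Lowering $\gamma$ at fixed $X$.* Let a prime denote the derivative with respect to $-\kappa\gamma$. Since $q$ is independent of $\beta$ and $\kappa$ is large, we have $|p'-1|+|q'|\le1/10$. Apart from at most one point where $\Phi=0$, it follows that $\Phi'\le p/\Phi+1/10$.

Where $p\le-\Phi/2$, we have $\Theta=2\Phi$, with derivative at most $-4/5$. Elsewhere $\Theta=\Phi-2p$, with derivative at most $-7/10$. The bound $\kappa\gamma/4$ has derivative $-1/4$, so (18) persists.

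Moreover $\Phi'<2$, so lowering $\gamma$ decreases $\Phi+2\kappa\gamma$. Thus $\Psi_i-\Psi_{i+1}\ge\Phi_i-\Phi_i^+\ge0$, which gives the upper bounds on $d_i$. The lower bound follows from (7). ∎

**Proof of Lemma 6** For $\gamma>0$, the decrement is a continuous rational function of $(X,\gamma)$ that vanishes exactly on $\mathcal S^*_\gamma$. So $\gamma\mapsto\min\{1,\inf_{Z_\gamma}d\}$ is positive and semialgebraic. The reciprocal of such a function grows at most polynomially in $1/\gamma$. ∎

**Proof of Lemma 7** Let $\mathcal V$ be the span of $\gamma$ and $\gamma/(\gamma+j)$, $j=1,\dots,k$. It consists of the functions $\gamma\,\pi(\gamma)/\prod_j(\gamma+j)$ with $\deg\pi\le k$. The Taylor coefficients of orders $1,\dots,k+1$ are therefore coordinates on $\mathcal V$.

Let $\eta$ be the sum of the $k+1$ spanning functions and $h:=\epsilon\eta$. Define $\phi_1,\phi_2,\phi_3\in\mathbb R+\mathcal V$ by

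$$\phi_1=h,\qquad\phi_2=\frac14+\frac h2+\epsilon^2\gamma^k+O(\gamma^{k+2}),\qquad\phi_3=\frac{(1+h)^2}{1-3h}+O(\gamma^{k+2}).$$

For $\epsilon\to0$, their nonconstant parts divided by $\epsilon$ tend to $\eta$, $\eta/2$ and $5\eta$. For a small fixed $\epsilon$, each of them hence has the form

$$\phi=\phi(0)+a_0\gamma+\sum_ja_j\frac{\gamma}{\gamma+j},\qquad a_0,\dots,a_k>0 .$$

With $b_j:=\sqrt{a_j/a_0}$ and $D:=\operatorname{diag}(\sqrt1,\dots,\sqrt k)$, set

$$B_\phi(t):=\begin{pmatrix}t/\sqrt{a_0}&\sqrt{\phi(0)/a_0}&b^T\\0&0&D\end{pmatrix}.$$

A Schur complement gives $\det(B_\phi B_\phi^T+\gamma I)=(t^2+\phi(\gamma))\prod_j(\gamma+j)/a_0$. Let

$$X(x):=\operatorname{diag}\big(B_{\phi_1}(x+1),\ B_{\phi_2}(x-\tfrac12),\ B_{\phi_3}(x)\big).$$

This matrix is rank-deficient only at $x=-1$. Up to a factor independent of $x$, the function $\exp f_\gamma$ equals

$$P_\gamma(x)=\big((x+1)^2+\phi_1\big)\big((x-\tfrac12)^2+\phi_2\big)\big(x^2+\phi_3\big).$$

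Direct calculation gives $P_0'(x)=(x+1)\,x^2\,(6x^2-x+3)$, as well as

$$\tfrac12f_\gamma'(0)=\frac1{1+h}-\frac1{\frac12+2\phi_2}=(2\epsilon^2+o(1))\gamma^k,$$

$$\tfrac12f_\gamma''(0)=\frac{h-1}{(1+h)^2}+\frac{\phi_2-\frac14}{(\phi_2+\frac14)^2}+\frac1{\phi_3}=O(\gamma^k).$$

Since $f_0'''(0)>0$, Taylor's formula bounds $f_\gamma'(x)$ above and below by positive multiples of $x^2+\gamma^k$ near $(0,0)$. By (3), $x-x^+=f_\gamma'(x)/(2\|X'\|_W^2)$. The denominator is continuous and positive near $(0,0)$, because $X(0)$ has full row rank. This proves (12).

In particular, the double root of $P_0'$ becomes non-real for small $\gamma>0$. The roots of $6x^2-x+3$ stay non-real. The only real root of $P_\gamma'$ is therefore the simple one near $-1$. ∎

**Proof of Lemma 9** Let $M:=nm$. We show that the exceptional kernels form a semialgebraic set of positive codimension in the Grassmannian. For orthogonal nonzero matrices $D$ and $\Lambda$, the kernels with

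$$D\in K\subset\Lambda^\perp\tag{19}$$

have codimension $M-1$. So almost every $K$ avoids (19) on any semialgebraic family of pairs of lines that has dimension at most $M-2$.

(i) For $k=n$, the normal space is zero. For $k<n$, the pairs $(X,\Lambda)$ with $X\in V_k$ and $\Lambda\in N_X$ form a connected analytic manifold of dimension $M$. Orthogonality of $\Lambda$ to $D=X-X^\circ$ is the nontrivial equation $\langle\Lambda,X^\circ\rangle=0$. The scale of $\Lambda$ is irrelevant, which leaves dimension at most $M-2$.

(ii) The pairs $(H,\Lambda)$ with $\Lambda\in N_Y\cap N_{\tilde H}$ form a set of dimension $\dim T_Y+\dim N_Y=M$. Both scales are irrelevant, and we take $D=H$.

(iv) In this case, $K\cap T_{X^\circ}$ is a generic nonzero subspace of $T_{X^\circ}$. It is not orthogonal to the nonzero gradient of $g$.

(iii) If $\ell\ge\dim T_{X^\circ}$, then generically $K\cap T_{X^\circ}=\{0\}$. Together with (iv), this settles $X=X^\circ$.

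For the other points, consider the $M$-dimensional manifold of pairs $X\in V_k$, $\Lambda\in X^{\dagger T}+N_X$, where $k\ge1$. It is invariant under $(X,\Lambda)\mapsto(\tau X,\Lambda/\tau)$, $\tau>0$. Criticality means (19) with $D=X-X^\circ$. This requires $\langle\Lambda,X^\circ\rangle=k$, which holds for at most one point of each orbit. So the admissible pairs have dimension at most $M-1$, and invariant semialgebraic subsets of positive codimension may be discarded.

For $k<n$, we discard the pairs with $X^\circ\in T_X$. Next, in singular bases we have $X=\operatorname{diag}(\Sigma,0)$ and $\Lambda=\operatorname{diag}(\Sigma^{-1},\Lambda_2)$. In the chart

$$(A,B,C)\mapsto\begin{pmatrix}I\\C\end{pmatrix}\Sigma(I+A)\begin{pmatrix}I&B\end{pmatrix}$$

of $V_k$, the function $g-\langle\Lambda,\cdot\rangle$ is stationary at $X$ and has the Hessian

$$Q=-\operatorname{tr}(A^2)+\|B\|^2+\|C\|^2-2\langle\Lambda_2,C\Sigma B\rangle .$$

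Here $R_X=\{C=0\}$ and $T_X\cap\Lambda^\perp=\{\operatorname{tr}A=0\}$. For $\Lambda_2=0$, the form $Q$ is nondegenerate on the hyperplane $E':=E\cap\Lambda^\perp$ of $E$, for both choices of $E$. So we may also discard the pairs for which $Q|_{E'}$ is degenerate.

Since $\langle\Lambda,\cdot\rangle$ is constant on $\mathcal A$, the Hessian in (iii) is $Q|_{K\cap E}$. It now suffices to verify (iii), for each remaining pair, for generic $K$ subject to (19).

- If $k<n$, then $D\notin E$. So $K\cap E$ is a generic subspace of $E'$ of dimension $\max\{0,\dim E-\ell\}$. If this dimension is positive, then $K+E=\mathbb R^{n\times m}$ and $Q|_{K\cap E}$ is nondegenerate.
- If $k=n$, then $E=\mathbb R^{n\times m}$, and $K$ is a generic subspace of $E'$ that contains $D$. Since $\dim K\ge2$ and $D$ lies in a nondegenerate plane of $E'$, the form $Q|_K$ is generically nondegenerate. ∎

**Proof of Lemma 10** We pass to subsequences freely. The matrices $XG^T$ and $X^TG$ always have spectral norm at most one.

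(i) Otherwise there is a sequence with $\|G_j\|\to\infty$ and $G_j/\|G_j\|\to\Lambda\in K^\perp$. If $\|X_j\|\to\infty$, then $X_j/\|X_j\|\to H\in K$ and $\Lambda\in N_H$. This contradicts Lemma 9 (ii) for $Y=0$. So $X_j\to X$ with $\Lambda\in N_X$, and Lemma 9 (i) forces $X=X^\circ$.

Since $G$ is bounded at $X^\circ$, we may assume $X_j\ne X^\circ$ and $(X_j-X^\circ)/\|X_j-X^\circ\|\to H\in K$. Let $S_j$ be the difference between $X_j$ and its best approximation of the rank of $X^\circ$. Then $S_j/\|X_j-X^\circ\|\to\tilde H$.

As $S_j$ and $G_j$ share singular vectors, $S_jG_j^T$ and $S_j^TG_j$ are positive semidefinite. So are $\tilde H\Lambda^T$ and $\tilde H^T\Lambda$. Both have trace $\langle\tilde H,\Lambda\rangle=\langle H,\Lambda\rangle=0$, so both vanish. This contradicts Lemma 9 (ii) for $Y=X^\circ$. The second claim follows from (3).

(ii) By (3) and part (i), $G_j\to\Lambda\in K^\perp$. Again by (3),

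$$|\langle G_j,X_j-X^\circ\rangle|\le\sqrt{d_j}\,\big(\sqrt n+\|X^\circ\|/\sqrt{\gamma_j}\big)\to0 .$$

Since $0\notin\mathcal A$, we have $\liminf\langle G_j,X_j\rangle\ge1$, and thus $\Lambda\ne0$. As in (i), this rules out $\|X_j\|\to\infty$. So $X_j\to X$, say of rank $k$. The part of $G_j$ that belongs to the leading $k$ singular values of $X_j$ tends to $X^{\dagger T}$. The rest tends to an element of $N_X$. Hence $X\in\mathcal C$.

(iii) By Lemma 9 (iii), each set $\mathcal C\cap V_k$ is discrete. Being semialgebraic, it is finite. Part (ii) gives $\mathcal S^*_{0+}\subset\mathcal C$.

Conversely, let $X\in\mathcal C\cap V_k$. By Lemma 9 (iii), there are analytic coordinates $(u,v)$ on $\mathcal A$, centered at $X$, in which the distance to $V_k$ is comparable to $|v|$. Here $u$ is absent if $K\cap T_X=\{0\}$, and $v$ is absent if $k=n$. With $e_j$ the sum of the squared $j\times j$ minors,

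$$\gamma^{k-n}\exp f_\gamma=\sum_{j=0}^ne_j\gamma^{k-j}.$$

We have $e_k(u,0)=\exp(2g)$ and $e_{k+j}=O(|v|^{2j})$, and $\partial_v^2e_{k+1}(u,0)$ is positive definite. After the substitution $v=\gamma\tilde v$, the stationarity equations are analytic in $(u,\tilde v,\gamma)$. At $\gamma=0$, they read

$$\partial_ue_k(u,0)=0,\qquad\partial_ve_k(u,0)+\partial_v^2e_{k+1}(u,0)\,\tilde v=0 .$$

This system has a solution with $u=0$. Its Jacobian there is block triangular with invertible diagonal blocks. The implicit function theorem yields stationary points of $f_\gamma$ that converge to $X$. ∎
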